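\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{frontmatter}

\title{When is a self-normalized martingale asymptotically normal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The known Berry--Esseen bounds for self-normalized martingales require a nearly constant quadratic variation, and they do not change when the increments are multiplied by predictable signs. We determine exactly when the normal approximation holds uniformly over such signs. For an arbitrary adapted sequence, with no moment assumption, it holds if and only if the largest increment is negligible and no choice of signs biases the sign of the sum. If $\delta$ measures these two defects, the Kolmogorov distance is at most $C/\log^2(2/\delta)$. An example shows that this order is optimal. For martingales, the criterion is equivalent to asymptotic orthogonality between the martingale and its total quadratic variation. It follows that a sufficient condition of Hall and Heyde is, in its sign-invariant form, also necessary. We apply the results to Student's statistic and to stochastic regression.
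\end{abstract}

\begin{keyword}
Self-normalized sums \sep martingales \sep Berry--Esseen bounds \sep necessary and sufficient conditions \sep Student's statistic
\MSC Primary 60F05; 60G42; Secondary 60E15
\end{keyword}

\end{frontmatter}

\section{Introduction}

Let $X_1,\dots,X_n$ be real random variables adapted to a filtration $(\F_i)_{0\le i\le n}$, and put
\[
S_k=\sum_{i=1}^kX_i,\qquad [S]_k=\sum_{i=1}^kX_i^2 .
\]
We assume throughout that $[S]_n>0$ a.s. For independent summands, it is well understood when $S_n/\sqrt{[S]_n}$ is asymptotically standard normal. Gin\'e, G\"otze and Mason \cite{GGM} settled the i.i.d.\ case. Egorov \cite{Eg} showed that for symmetric summands the criterion is $\max_i|X_i|/\sqrt{[S]_n}\to0$ in probability. Li, Liu, Shao, Shi and Xu \cite{LLS} recently gave necessary and sufficient conditions for independent triangular arrays. For the rate of convergence, see Bentkus and G\"otze \cite{BG}.

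For martingales we know only of sufficient conditions. Let $(X_i,\F_i)$ be martingale differences, and for $p>1$ set
\[
\langle S\rangle_n=\sum_{i=1}^n\E[X_i^2|\F_{i-1}],\qquad
N_n=\sum_{i=1}^n\E|X_i|^{2p}+\E|\langle S\rangle_n-1|^p .
\]
Building on Heyde and Brown \cite{HB} and Haeusler \cite{Ha}, Fan and Shao \cite{FS} proved that
\begin{equation}\label{FS}
\sup_x\Big|\Pp\Big(\frac{S_n}{\sqrt{[S]_n}}\le x\Big)-\Phi(x)\Big|\le C_pN_n^{1/(2p+1)},
\end{equation}
where $\Phi$ is the standard normal distribution function. Nonuniform bounds and moderate deviations can be found in \cite{WK,FS2}. These results all need $\langle S\rangle_n$ to be close to a constant. In stochastic regression this is the stability condition of Lai and Wei \cite{LW}.

One reason to self-normalize, however, is that the variance may stay random. Hall and Heyde \cite[Theorem 3.4]{HH} allow this. They require that $[S]_n$ be close to a variable whose value can be revealed at time zero without much harm to the martingale property. Bibaut and Kallus \cite{BK} discuss the role of this condition in adaptive experiments. A related orthogonality condition appears in the stable limit theorem of Jacod \cite{Ja}. It is natural to ask whether anything weaker will do.

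The question needs some care, because normality can occur by accident. One can draw a level from any law, the normal law included, and stop a simple random walk when $S_k/\sqrt k$ first comes close to that level. The bound (\ref{FS}) suggests how to exclude such examples. Let $\mathcal H$ be the set of sequences $H=(H_i)$ with $H_i\in\{-1,1\}$ and $H_i$ measurable with respect to $\F_{i-1}$. Put $S_n^H=\sum_{i=1}^nH_iX_i$. Passing from $S$ to $S^H$ preserves the martingale property, $[S]_n$ and $N_n$. Hence (\ref{FS}) is in fact a bound for
\begin{equation}\label{Delta}
\Delta_n=\sup_{H\in\mathcal H}\ \sup_x\Big|\Pp\Big(\frac{S_n^H}{\sqrt{[S]_n}}\le x\Big)-\Phi(x)\Big| .
\end{equation}
The same is true of every bound for martingales that is computed from the filtration and the variables $|X_i|$ alone.

The example that shows the optimality of (\ref{FS}) in \cite{FS}, adapted from \cite{Ha}, works at $x=0$. At that point the normalization plays no role, and the example simply has a biased sign. In this paper we show that, apart from large increments, \emph{a biased sign is the only possible obstruction}. If the increments are negligible and every $S_n^H$ is about as likely to be positive as negative, then $\Delta_n$ is small. No martingale property, moment condition or assumption on the size of $[S]_n$ is needed. We find the optimal bound in this statement, and we deduce that the condition of Hall and Heyde, with absolute values inserted, is necessary for $\Delta_n\to0$.

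The closest converse result that we know is due to Ocone \cite{Oc}. It says that a continuous martingale whose law \emph{as a process} is invariant under all predictable sign changes is a Brownian motion run with an independent clock. Our hypothesis concerns only the sign of the terminal value, and it need only hold approximately.

Section \ref{sec2} contains the main results, Section \ref{sec3} two applications, and Section \ref{sec4} the proofs. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line, and $Z$ is a standard normal variable independent of everything else.

\section{Main results}\label{sec2}

Define
\[
\beta_n=\frac12\sup_{H\in\mathcal H}\big|\Pp(S_n^H>0)-\Pp(S_n^H<0)\big|,\qquad
\gamma_n=\E\,\frac{\max_{i\le n}|X_i|}{\sqrt{[S]_n}},
\]
and $\delta_n=\beta_n+\gamma_n\in(0,3/2]$.

\begin{theorem}\label{th1}
For every adapted sequence with $[S]_n>0$ a.s.,
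\begin{equation}\label{main}
c\,\delta_n^{8}\le\Delta_n\le\frac{C}{\log^2(2/\delta_n)} .
\end{equation}
In particular, for an arbitrary triangular array, $\Delta_n\to0$ if and only if $\beta_n\to0$ and $\gamma_n\to0$.
\end{theorem}

The lower bound is elementary, and we have not tried to optimize it. For independent symmetric summands with their natural filtration we have $\beta_n=0$, and the last assertion is Egorov's criterion.

When $N_n$ is small, (\ref{FS}) gives a much better rate than (\ref{main}). The bound (\ref{main}), on the other hand, tends to zero whenever $\Delta_n$ does. Its order cannot be improved, even for bounded martingales and $H\equiv1$.

\begin{theorem}\label{th2}
For every $\delta\in(0,1)$ there is a finite sequence of bounded martingale differences such that $\delta_n\le\delta$ and
\[
\Big|\Pp\Big(\frac{S_n}{\sqrt{[S]_n}}\le1\Big)-\Phi(1)\Big|\ge\frac{c}{\log^2(2/\delta)} .
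\]
\end{theorem}

We next describe the martingales that satisfy the criterion. Consider a triangular array of martingale differences. We suppress the row index in $X_i$ and $\F_i$. Assume that
\begin{equation}\label{std}
\E[S]_n\le1,\qquad \max_{i\le n}|X_i|\xrightarrow{\Pp}0,\qquad (1/[S]_n)_{n\ge1}\ \text{is tight}.
\end{equation}
For a bounded function $g$ on $[0,\infty)$, put
\[
\Lambda_n(g)=\sum_{i=1}^n\E\Big|\mathrm{Cov}\big(X_i,\,g([S]_n)\,\big|\,\F_{i-1}\big)\Big| .
\]

\begin{theorem}\label{th3}
Under (\ref{std}), the following statements are equivalent.
\begin{itemize}
\item[(i)] $\beta_n\to0$.
\item[(ii)] $\Delta_n\to0$.
\item[(iii)] $\Lambda_n(g)\to0$ for every bounded continuous $g$.
\item[(iv)] On an extension of the probability space there are random variables $U_n\ge0$ such that
\[
[S]_n-U_n\xrightarrow{\Pp}0\qquad\text{and}\qquad
\sum_{i=1}^n\E\Big|\E[X_i\,|\,\F_{i-1}\vee\sigma(U_n)]\Big|\to0 .
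\]
\end{itemize}
When they hold, every limit law of $(S_n^H,[S]_n)$, for any choice of $H=H^{(n)}\in\mathcal H$, is the law of a pair $(Z\sqrt Y,Y)$ with $Y$ independent of $Z$.
\end{theorem}

Statement (iv) is the sign-invariant form of the condition of Hall and Heyde. The sufficiency of conditions such as (iii) and (iv) is classical \cite{HH,Ja}. The new part is that they follow from (ii), and even from (i). So whenever $\Delta_n\to0$, the quadratic variation may be treated as if it had been fixed before the first observation.

\section{Applications}\label{sec3}

\subsection{Application to Student's $t$-statistic}

For $n\ge2$, let $T_n$ be Student's statistic for $X_1,\dots,X_n$. The event $\{T_n\le x\}$ coincides with $\{S_n/\sqrt{[S]_n}\le x_n\}$, where $x_n=x\sqrt{n/(n+x^2-1)}$. We have $\sup_x|\Phi(x_n)-\Phi(x)|\le C/n$ and $\gamma_n\ge n^{-1/2}$. Theorem \ref{th1} therefore gives the following bound for arbitrarily dependent data.

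\begin{corollary}
For every adapted sequence with $[S]_n>0$ a.s.,
\[
\sup_x|\Pp(T_n\le x)-\Phi(x)|\le C/\log^2(2/\delta_n).
\]
\end{corollary}

The signs have a statistical meaning. In a two-arm trial, let $X_i$ be the $i$th centered response, which under the null hypothesis does not depend on the treatment $H_i$. Then $S_n^H/\sqrt{[S]_n}$ is the studentized contrast between the arms. By Theorem \ref{th1}, if the individual responses are negligible and the one-sided test has asymptotically correct size at the single level $1/2$ for all response-adaptive allocations, then it has asymptotically correct size at every level for all of them.

\subsection{Application to stochastic regression}

Consider the model $Y_i=\theta\xi_i+\varepsilon_i$, $1\le i\le n$. The $\varepsilon_i$ are i.i.d.\ with a fixed law of mean $0$ and variance $1$ and no atom at $0$, and they generate the filtration. The regressor $\xi_i=\xi_{n,i}$ is a function of $\varepsilon_1,\dots,\varepsilon_{i-1}$, as in a nonlinear autoregression or an adaptive design. We assume that $\kappa\le|\xi_i|\le1$ for a fixed $\kappa>0$. Put
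\[
X_i=\xi_i\varepsilon_i/\sqrt n,\qquad J_n=\frac1n\sum_{i=1}^n\xi_i^2 .
\]
The least-squares estimator satisfies $(\widehat\theta_n-\theta)\sqrt{nJ_n}=S_n/\sqrt{J_n}$. By the weak law for uniformly integrable martingale differences, $[S]_n-J_n\to0$ in probability. Hence (\ref{std}) holds. Moreover, $\Delta_n\to0$ means that the least-squares statistic is asymptotically standard normal for all the designs $(H_i\xi_i)$, which share the information $nJ_n$.

Let $J_n^{(i)}$ be $J_n$ recomputed with $\varepsilon_i$ replaced by an independent copy.

\begin{corollary}\label{co2}
(a) If $\sum_{i=1}^n\E\big[|\varepsilon_i|\,|J_n-J_n^{(i)}|\big]=o(\sqrt n)$, then $\Delta_n\to0$.

(b) Suppose that $\varepsilon_1$ takes two values and that $|J_n-J_n^{(i)}|\le K/\sqrt n$ a.s.\ for all $i$ and $n$, with $K$ fixed. Then $\Delta_n\to0$ if and only if $\mathrm{Var}\,J_n\to0$.
\end{corollary}

By (b), the stability condition is necessary for binary responses when no single observation has a large effect on the information. In general it is not necessary. Take $n=2^\ell$ and $\varepsilon_i=\pm1$. Let $\xi_i=1$ until the first run of $\ell$ plus signs is complete, and $\xi_i=1/2$ afterwards. Then $J_n$ has a nondegenerate limit law. But $\Pp(J_n\ne J_n^{(i)})\le2\ell/n$, so (a) applies.

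\section{Proofs of theorems}\label{sec4}

We drop the index $n$ from $\beta_n,\gamma_n,\delta_n$ and write
\[
V_i=[S]_i,\qquad V=V_n,\qquad \Gamma=\max_i|X_i|/\sqrt V,\qquad W_i=S_i/\sqrt{V_i},
\]
with $0/0=0$. For $0<w<1$, put $W(w)=W_{i-1}$ if $V_{i-1}\le w^2V<V_i$. Put $W(1)=W_n$.

The proof of Theorem \ref{th1} runs as follows. Slightly biased random signs show that bounded martingale transforms are nearly orthogonal to all \emph{odd} powers of $V^{-1/2}$. By a pathwise It\^o formula, the laws of $W(w)$ then nearly satisfy the Ornstein--Uhlenbeck equation when it is tested against odd powers of $w$. The missing even powers are recovered by polynomial approximation near $w=0$. A polynomial of degree $d$ leaves an error $d^{-2}$ and has coefficients of size $C^d$, which explains the logarithm.

\subsection{Preliminary lemmas}

We shall use randomized signs. Let $\upsilon_1,\dots,\upsilon_n,\Theta$ be independent uniform variables on $[0,1]$, independent of $\F_n$. We say that $H_i$ is \emph{drawn with mean} $a_i\in[-1,1]$ if $H_i=1$ when $\upsilon_i\le(1+a_i)/2$, and $H_i=-1$ otherwise. Here $a_i$ may depend on $\F_{i-1}$, on $\Theta$ and on the earlier signs. For fixed values of the auxiliary variables, $H$ belongs to $\mathcal H$. By Fubini's theorem,
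\begin{equation}\label{rand}
|\E\sgn S_n^H|\le2\beta .
\end{equation}

We also use the classical Berry--Esseen theorem in the following form. Let $\Sigma$ be a sum of independent variables, each within distance $b$ of its mean. If $\Sigma$ has mean $\mu$ and variance $\sigma^2$, then its Kolmogorov distance from $\mu+\sigma Z$ is at most $Cb/\sigma$. In particular,
\begin{equation}\label{BE}
\big|\E\sgn\Sigma-\big(2\Phi(\mu/\sigma)-1\big)\big|\le Cb/\sigma .
\end{equation}

Finally, let $He_k$ be the monic Hermite polynomials, and put
\[
\Lc\varphi(z)=\varphi''(z)-z\varphi'(z),\qquad P_wf(z)=\E f\big(wz+\sqrt{1-w^2}\,Z\big).
\]
Recall that $\Lc He_k=-kHe_k$, $P_wHe_k=w^kHe_k$ and $\E He_k(Z)^2=k!$.

\begin{lemma}\label{le1}
Let $(h_i)$ be predictable, with $|h_i|\le1$ and $|\sum_{l\le i}h_lX_l|\le\sqrt{V_i}$ for all $i$. Then for every integer $k\ge0$,
\[
\Big|\E\sum_{i=1}^n\Big(\frac{V_{i-1}}V\Big)^k\frac{h_iX_i}{\sqrt V}\Big|\le C(k+1)^2\delta^{1/7}.
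\]
\end{lemma}

\begin{proof}
By Abel summation, the sum is at most $2$ in absolute value. So we may assume that $\rho=\delta^{1/6}\le1/4$.

\emph{Step 1: the signs.} Let $p=He_{2k}/He_{2k}(0)$. Since $|He_{2k}(0)|=(2k-1)!!$, we have for $0\le u\le1$
\begin{equation}\label{herm}
\E\,p(\sqrt{1-u}\,Z)=u^k,\qquad \E\,p(Z)^2=\frac{(2k)!!}{(2k-1)!!}\le2k+1 .
\end{equation}
Let $\alpha(z)$ be the point of $[-1/2,1/2]$ nearest to $\rho p(z)$. Then
\begin{equation}\label{clip}
\E\alpha(Z)^2+\E|\alpha(Z)-\rho p(Z)|\le C(k+1)\rho^2 .
\end{equation}
Put $R=\rho^{-4}$ and $t_m=R^{m+\Theta}$ for $m\in\mathbb Z$. Define the integer intervals
\[
Q_m=\{i:2t_{m-1}<V_{i-1}\le t_m\},\qquad Q'_m=\{i:t_m<V_{i-1}\le2t_m\},
\]
and the variables
\[
\zeta_m=t_m^{-1/2}\sum_{i\in Q_m}H_iX_i,\qquad D_m=V^{-1/2}\sum_{i\in Q'_m}h_iX_i .
\]
Draw $H_i$ with mean $a_i=\alpha(\zeta_m)h_i$ if $i\in Q'_m$, and with mean $a_i=0$ if $i$ lies in no $Q'_m$. This is allowed, because $Q_m$ precedes $Q'_m$.

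Let $M$ be the largest $m$ with $t_m\le V$, and put $u=t_M/V$. The variable $u$ is independent of $\F_n$ and has density $1/(u\log R)$ on $[1/R,1]$.

If $Q'_m$ is nonempty with last element $i$, then $|D_m|\le2\sqrt{V_i/V}\le2$. Consider the nonempty $Q'_m$ with $m<M$. For the last of them, $V_i\le2t_{M-1}+\Gamma^2V$. For each of the others, $V_i\le2t_{m'}$, where $Q'_{m'}$ is the next nonempty one. Summing a geometric series, we get
\begin{equation}\label{old}
\sum_{m<M}|D_m|\le C(\rho^2+\Gamma).
\end{equation}

\emph{Step 2: the conditional bias.} The event $\mathcal E=\{\Gamma\le\rho^4,\ u\le1-\rho^2\}$ has probability at least $1-C\rho^2$. Write $\E'$ for expectation given $\F_n$ and $\Theta$. In this step we work on $\mathcal E$ and rescale so that $V=1$. Decompose
\[
S_n^H=\Sigma_0+\sqrt u\,\zeta_M+\Sigma_1,
\]
where $\Sigma_0$ contains the terms with $V_{i-1}\le2t_{M-1}$ and $\Sigma_1$ those with $V_{i-1}>t_M$.

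In $\Sigma_0$, the sum of the terms $a_iX_i$ is bounded by (\ref{old}). The terms $(H_i-a_i)X_i$ are orthogonal under $\E'$, with total variance at most $2/R+\Gamma^2$. Hence $\E'|\Sigma_0|\le C\rho^2$.

Under $\E'$, the variable $\zeta_M$ is a Rademacher sum with variance $1+O(\rho^4)$ and coefficients at most $\Gamma\sqrt R\le\rho^2$. Its Kolmogorov distance from $Z$ is therefore at most $C\rho^2$.

Given also the earlier signs, the terms of $\Sigma_1$ are independent and bounded by $\rho^4$. Their sum has mean $\alpha(\zeta_M)D_M$. Its variance lies between $(1-\alpha(\zeta_M)^2)(1-\rho^6)(1-u)$ and $1-u$. Recall that $\sup_y|\Phi(\lambda y)-\Phi(y)|\le C|\lambda-1|$ for $1/2\le\lambda\le2$. With
\[
\Psi(z)=2\Phi\Big(\frac{\sqrt u\,z+\alpha(z)D_M}{\sqrt{1-u}}\Big)-1,
\]
inequality (\ref{BE}) gives
\[
\big|\E'\sgn S_n^H-\E'\Psi(\zeta_M)\big|\le\frac{C\rho^2}{\sqrt{1-u}}+C\,\E'\alpha(\zeta_M)^2 .
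\]
The functions $\Psi$ and $\alpha^2$ are bounded by $1$ and have at most $C(k+1)$ intervals of monotonicity. So we may replace $\zeta_M$ by $Z$ in both, at a cost of $C(k+1)\rho^2$.

Now expand $\Psi(Z)$ to first order in $\alpha(Z)D_M$. The term of order zero has mean zero by symmetry. By (\ref{herm}),
\[
\frac1{\sqrt{1-u}}\,\E'\Big[p(Z)\,\Phi'\Big(\frac{\sqrt u\,Z}{\sqrt{1-u}}\Big)\Big]
=\frac{\E'p(\sqrt{1-u}\,Z)}{\sqrt{2\pi}}=\frac{u^k}{\sqrt{2\pi}} .
\]
Using (\ref{clip}) for the remaining terms, we obtain on $\mathcal E$
\begin{equation}\label{cond}
\Big|\E'\sgn S_n^H-\sqrt{2/\pi}\,\rho\,u^kD_M\Big|\le\frac{C(k+1)\rho^2}{1-u}.
\end{equation}

\emph{Step 3: averaging.} Off $\mathcal E$ the left side of (\ref{cond}) is at most $2$. Also $\E[(1-u)^{-1};\mathcal E]\le3/2$. By (\ref{rand}), it follows that $|\E[u^kD_M]|\le C(k+1)\rho$. With (\ref{old}) this gives
\[
\Big|\E\sum_{m}(t_m/V)^kD_m\Big|\le C(k+1)\rho .
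\]
Integration over $\Theta$ shows that the expectation on the left equals
\[
\frac{c_k}{\log R}\ \E\sum_{i:V_{i-1}>0}\Big(\frac{V_{i-1}}V\Big)^k\frac{h_iX_i}{\sqrt V},
\qquad c_k=\int_{1/2}^1t^{k-1}dt\ge\frac1{2(k+1)} .
\]
At most one nonzero term has $V_{i-1}=0$, and it is bounded by $\Gamma$. Since $\rho\log R\le C\delta^{1/7}$, the lemma follows.
\end{proof}

For odd $j\ge1$, define the random variable
\[
I_j(\varphi)=\varphi(W(1))-\int_0^1w^{j-1}(j\varphi+\Lc\varphi)(W(w))\,dw .
\]
The next lemma is a discrete pathwise It\^o formula, in the spirit of F\"ollmer \cite{Fo}.

\begin{lemma}\label{le2}
Let $A\ge1$ and $j=2k+1$. Let $\varphi\in C^3(\mathbb R)$ be such that $|\varphi(0)|,|\varphi'|,|\varphi''|,|\varphi'''|\le B$. Suppose either that $\varphi=0$ outside $[-2A,2A]$, or that $j=1$ and $\varphi''=0$ outside $[-2A,2A]$. Then
\begin{equation}\label{ito}
\Big|I_j(\varphi)-\sum_{i=1}^n\Big(\frac{V_{i-1}}V\Big)^k\frac{\varphi'(W_{i-1})X_i}{\sqrt V}\Big|\le CjA^2B\sqrt\Gamma .
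\end{equation}
In the first case we also have
\begin{equation}\label{key}
|\E I_j(\varphi)|\le Cj^2A^2B\,\delta^{1/7}.
\end{equation}
\end{lemma}

\begin{proof}
Rescale so that $V=1$. Fix $i$ with $X_i\ne0$ and write
\[
y=X_i,\quad r=\sqrt{V_{i-1}},\quad s=\sqrt{V_i},\quad z=W_{i-1},\quad \tilde z=W_i .
\]
The difference in (\ref{ito}) is the sum over such $i$ of
\[
\eta_j=s^j\varphi(\tilde z)-r^j\varphi(z)-r^{2k}\varphi'(z)y-\frac{s^j-r^j}j\,(j\varphi+\Lc\varphi)(z).
\]
We claim that $|\eta_j|\le CjA^2B|y|^3/s^2$.

First let $j=1$. Consider $\psi(x,t)=t\varphi(x/t)$ for $t>0$. With $v=x/t$ we have $\psi_x=\varphi'(v)$ and $\psi_t=\varphi(v)-v\varphi'(v)$. The derivative of $\varphi(v)-v\varphi'(v)$ is $-v\varphi''(v)$. Hence
\[
|\psi_x|+|\psi_t|\le CA^2B,\qquad |\psi_{xt}|+|\psi_{tt}|\le CA^2B/t .
\]
If $|y|\ge r$, the first bound gives $|\eta_1|\le CA^2B|y|$. This also holds when $r=0$, since then $z=0$ and $\tilde z=\pm1$. As $|y|\le2|y|^3/s^2$, the claim follows in this case.

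If $|y|<r$, then with $x=S_{i-1}$ Taylor's formula gives
\begin{align*}
\psi(x+y,r)-\psi(x,r)&=\varphi'(z)y+\varphi''(z)\frac{y^2}{2r}+O(B|y|^3/r^2),\\
\psi(x+y,s)-\psi(x+y,r)&=(s-r)\big(\varphi(z)-z\varphi'(z)\big)+O(A^2B|y|^3/r^2).
\end{align*}
Since $y^2/(2r)=s-r+O(y^4/r^3)$ and $s^2\le2r^2$, the claim follows again.

For general $j$ and compactly supported $\varphi$, use the identity
\[
\eta_j=r^{2k}\eta_1+(s^{2k}-r^{2k})\,s\big(\varphi(\tilde z)-\varphi(z)\big)-\Lc\varphi(z)\int_r^s(t^{2k}-r^{2k})\,dt .
\]
Here $s^{2k}-r^{2k}\le ky^2$ and $s-r\le|y|$. Moreover,
\[
s\big(\varphi(\tilde z)-\varphi(z)\big)=\eta_1+\varphi'(z)y+(s-r)\Lc\varphi(z)=O(A^2B|y|).
\]
This proves the claim. Now $|X_i|\le\Gamma^{1/2}V_i^{1/4}$, so
\[
\sum_i\frac{|X_i|^3}{V_i}\le\sqrt\Gamma\sum_i\frac{V_i-V_{i-1}}{V_i^{3/4}}\le4\sqrt\Gamma,
\]
and (\ref{ito}) follows.

If $\varphi$ is supported in $[-2A,2A]$, then $|I_1(\varphi)|\le CA^2B$. Applying (\ref{ito}) with $j=1$ to $X_1,\dots,X_i$, we get
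\[
\Big|\sum_{l\le i}\varphi'(W_{l-1})X_l\Big|\le CA^2B\sqrt{V_i}.
\]
So Lemma \ref{le1} applies to $h_i=\varphi'(W_{i-1})/(CA^2B)$. Together with (\ref{ito}) and $\E\sqrt\Gamma\le\sqrt\delta$, it gives (\ref{key}).
\end{proof}

Fix an even smooth function $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $\chi_A(z)=\chi(z/A)$. To control the tails of $W(w)$ we use a transform that can lose only a little, as in pathwise proofs of martingale inequalities \cite{BS}.

\begin{lemma}\label{le3}
For $A\ge1$, let
\[
\tau_A=\one\{|W(1)|\ge A\}+\int_0^1\one\{|W(w)|\ge A\}\,dw .
\]
Then $\E\tau_A\le C(A^{-10}+A^2\sqrt\delta)$.
\end{lemma}

\begin{proof}
Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(z)=(2A)^{-10}z^8\chi_A(z)$. Then $|\varphi'|\le1/2$, and Lemma \ref{le2} applies with $j=1$ and $B=C$. With $y=\min(|z|,A)$, we have $\varphi(z)\ge(2A)^{-10}y^{10}/90$ and
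\[
-(\varphi+\Lc\varphi)(z)=\int_0^{|z|}t\varphi''(t)\,dt-\varphi''(z)
\ge\frac{y^{10}/10-(2y)^8}{(2A)^{10}}\ge\frac{y^{10}/20-C}{(2A)^{10}} .
\]
Thus $I_1(\varphi)\ge c\tau_A-CA^{-10}$.

Draw $H_i$ with mean $\varphi'(W_{i-1})$. Given $\F_n$, the variable $S_n^H/\sqrt V$ is a sum of independent terms bounded by $\Gamma$. Its variance lies in $[3/4,1]$. By (\ref{ito}), its mean is at least $c\tau_A-C(A^{-10}+A^2\sqrt\Gamma)$. Since $\Phi$ is increasing and Lipschitz and $0\le\tau_A\le2$, inequality (\ref{BE}) yields
\[
\E[\sgn S_n^H\,|\,\F_n]\ge c\tau_A-C(A^{-10}+A^2\sqrt\Gamma).
\]
Take expectations and use (\ref{rand}).
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

We start with the lower bound. Clearly $\beta\le\Delta_n$. Let $H$ consist of independent fair signs, and put $W'=S_n^H/\sqrt V$. The distribution function of $W'$ differs from $\Phi$ by at most $\min(\Delta_n,x^{-2})$ at each $x$, because $\E W'^2=1$. Hence $|\E\cos W'-e^{-1/2}|\le4\sqrt{\Delta_n}$. On the other hand, $0<\cos t\le e^{-t^2/2-t^4/12}$ for $|t|\le1$. Therefore
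\[
\E\cos W'=\E\prod_i\cos(X_i/\sqrt V)\le e^{-1/2}\,\E e^{-\Gamma^4/12}\le e^{-1/2}(1-\gamma^4/24).
\]
So $\gamma^8\le C\Delta_n$, and the lower bound follows.

We turn to the upper bound. The sequence $(H_iX_i)$ has the same $\beta$ and $\gamma$ as $(X_i)$, so it is enough to treat $H\equiv1$. We may assume that $\delta$ is smaller than a suitable absolute constant. Let $d$ be the largest odd integer not exceeding $\frac1{50}\log(1/\delta)$, and put
\[
A=\sqrt d,\qquad \epsilon=d^{-2},\qquad r=\sqrt{1-\epsilon^2}.
\]
By Lemma \ref{le3},
\begin{equation}\label{tail}
\E\tau_A\le Cd^{-5}.
\end{equation}

\emph{Step 1: an approximate identity.} Put $e_k=He_k/\sqrt{k!}$. Consider functions
\[
f=\sum_{k\ge1}f_ke_k,\qquad a(w)=\sum_{l=-1}^{4d}a_lw^l
\]
with $|f_k|\le2r^k$ and $\sum_l|a_l|\le100^d$. Assume that $k+l$ is odd and positive whenever $f_ka_l\ne0$. Define
\[
F_f(w)=\E\big[(\chi_AP_wf)(W(w))\big]
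\]
and
\[
M(a,f)=\sup_{0<w\le1,\ |z|\le2A}\frac{|a(w)|}w\Big(|P_wf(z)|+|(P_wf)'(z)|\Big).
\]
We claim that
\begin{equation}\label{ident}
\Big|a(1)F_f(1)-\int_0^1a'(w)F_f(w)\,dw\Big|\le Cd^{-5}\big(1+M(a,f)\big).
\end{equation}

Cram\'er's inequality \cite[22.14.17]{AS} states that $|e_k(z)|\le1.09\,e^{z^2/4}$. Also $e_k'=\sqrt k\,e_{k-1}$. So (\ref{key}) applies to $\chi_Ae_k$ with $B=Ck^{3/2}e^{d}$, and all the series below converge absolutely and uniformly. Since $\sum_kk^{7/2}r^k\le Cd^{18}$ and $\delta\le e^{-50d}$, we get
\begin{equation}\label{series}
\sum_{k,l}|f_ka_l|\,|\E I_{k+l}(\chi_Ae_k)|\le Cd^{21}(100e)^d\delta^{1/7}\le Ce^{-d}.
\end{equation}
Next, $\Lc(\chi_Ae_k)=-k\chi_Ae_k+(\Lc\chi_A)e_k+2\chi_A'e_k'$. Consequently,
\begin{align*}
\sum_{k,l}f_ka_l\,\E I_{k+l}(\chi_Ae_k)
={}&a(1)F_f(1)-\int_0^1a'(w)F_f(w)\,dw\\
&-\E\int_0^1\frac{a(w)}w\Big((\Lc\chi_A)P_wf+2\chi_A'(P_wf)'\Big)(W(w))\,dw .
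\end{align*}
The functions $\Lc\chi_A$ and $\chi_A'$ are bounded by $C$ and vanish outside $A\le|z|\le2A$. So the last term is at most $CM(a,f)\,\E\tau_A$ in absolute value. With (\ref{tail}) and (\ref{series}), this proves (\ref{ident}).

\emph{Step 2: a polynomial kernel.} Let
\[
K(w)=K_0\Big(\frac{\sin(d\arcsin w)}{d\,w}\Big)^4,
\]
with $K_0$ chosen so that $\int_0^1K=1$. Because $d$ is odd, $\sin(d\arcsin w)$ is, up to sign, the Chebyshev polynomial of degree $d$. The absolute values of its coefficients sum to at most $3^d$. Thus $K$ is an even polynomial of degree $4d-4$, and $K(0)=K_0$.

We have $0\le K(w)\le K_0\min(1,(dw)^{-4})$ on $[0,1]$, and $K\ge(2/\pi)^4K_0$ on $[0,1/d]$. Hence $cd\le K_0\le Cd$ and
\begin{equation}\label{kern}
\int_0^1w^2K(w)\,dw\le Cd^{-2},\qquad \int_0^1\frac{K_0-K(w)}{w^2}\,dw\ge cd^2 .
\end{equation}
Define the odd functions
\[
a(w)=\int_0^wK(t)\,dt,\qquad b(w)=-\frac{K_0}w-\int_0^w\frac{K_0-K(t)}{t^2}\,dt .
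\]
For large $d$, both satisfy the coefficient bound of Step 1. They have the following properties on $(0,1]$:
\[
a(1)=1,\quad 0\le a(w)\le Cd\,w,\quad b'(w)=\frac{K(w)}{w^2},\quad b(1)\le-cd^2,\quad w|b(w)|\le|b(1)| .
\]

\emph{Step 3: the second moment.} Take $f(z)=z^2-1$. Then $F_f(w)=w^2q(w)$, where
\[
q(w)=\E\big[(W(w)^2-1)\chi_A(W(w))\big]\ge-1 .
\]
Apply (\ref{ident}) with $b$ in place of $a$. Since $M(b,f)\le Cd\,|b(1)|$, we get
\[
b(1)q(1)\ge\int_0^1Kq\,dw-Cd^{-4}|b(1)|\ge-1-Cd^{-4}|b(1)| .
\]
As $b(1)\le-cd^2$, it follows that $q(1)\le Cd^{-2}$.

Now apply (\ref{ident}) with $a$. Since $M(a,f)\le Cd^2$, we get
\[
\int_0^1w^2K(w)q(w)\,dw\le q(1)+Cd^{-3}.
\]
Together with (\ref{kern}), this gives
\begin{equation}\label{second}
\int_0^1w^2K(w)\big(2+q(w)\big)\,dw\le Cd^{-2}.
\end{equation}

\emph{Step 4: the distribution function.} Fix $x$ and let
\[
f(z)=\Phi\Big(\frac{x-rz}\epsilon\Big)-\Phi(x)=P_r\big(\one_{(-\infty,x]}-\Phi(x)\big)(z).
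\]
Its Hermite coefficients satisfy $f_0=0$ and $|f_k|\le r^k$. Let $f^-$ and $f^+$ be the odd and even parts of $f$. Both satisfy $|P_wf^\pm|\le1$ and $|(P_wf^\pm)'|\le d^2w$.

The function $P_wf^-$ is odd, so $|P_wf^-(z)|\le d^2w|z|$. Use (\ref{ident}) with the constant function $1$ in place of $a$. Since $M(1,f^-)\le Cd^{5/2}$, we obtain $|F_{f^-}(1)|\le Cd^{-2}$.

For the even part, we have
\begin{equation}\label{even}
|P_wf^+(z)|\le Cw^2(1+z^2).
\end{equation}
This is trivial for $w>1/2$. For $w\le1/2$, put $\lambda=(1-r^2w^2)^{-1/2}$. Then
\[
P_wf^+(z)=\tfrac12\big[\Phi(\lambda x-\lambda rwz)+\Phi(\lambda x+\lambda rwz)\big]-\Phi(x).
\]
The average in this formula is within $Cw^2z^2$ of $\Phi(\lambda x)$, and $\Phi(\lambda x)$ is within $Cw^2$ of $\Phi(x)$. This proves (\ref{even}).

By (\ref{even}), $|F_{f^+}(w)|\le Cw^2(2+q(w))$. Also $M(a,f^+)\le Cd^3$. Hence (\ref{ident}) and (\ref{second}) give
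\[
|F_{f^+}(1)|\le\int_0^1K(w)|F_{f^+}(w)|\,dw+Cd^{-2}\le Cd^{-2}.
\]

Adding the two parts and removing the cutoff by (\ref{tail}), we get $|\E f(W_n)|\le Cd^{-2}$. In other words,
\[
\sup_x|\Pp(rW_n+\epsilon Z\le x)-\Phi(x)|\le Cd^{-2}.
\]
The smoothing inequality \cite[Lemma 1]{Bo} states that for any random variable $Y$ independent of $Z$,
\[
\sup_x|\Pp(Y\le x)-\Phi(x)|\le2\sup_x|\Pp(Y+\epsilon Z\le x)-\Phi(x)|+C\epsilon .
\]
Apply it to $Y=rW_n$. Since $1-r\le d^{-4}$, we conclude that
\[
\sup_x|\Pp(W_n\le x)-\Phi(x)|\le Cd^{-2}.
\]
This is the upper bound in (\ref{main}). \qed

\subsection{Proof of Theorem \ref{th2}}

We use two mixing laws with matching moments. This device is familiar from lower bounds for nonsmooth functionals; see Lepski, Nemirovski and Spokoiny \cite{LNS}. For an integer $d\ge1$, let
\[
\omega(t)=\frac2\pi\sum_{|l|<d}\Big(1-\frac{|l|}d\Big)\sin\big((4d+1+2l)t\big),\qquad 0\le t\le\frac\pi2 .
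\]
This is $(2/\pi)\sin((4d+1)t)$ times the Fej\'er kernel at $2t$, so $\int_0^{\pi/2}|\omega|\le1$. Let $\nu=\nu_+-\nu_-$ be the image of the signed measure $\omega(t)\,dt$ under $t\mapsto\frac12\sin t$. The functions $\sin jt$ with $j$ odd are orthogonal on $[0,\pi/2]$, and the frequencies of $\omega$ lie between $2d+3$ and $6d-1$. Therefore
\begin{equation}\label{mom}
\int s^j\,\nu(ds)=0,\qquad j=1,3,\dots,2d-1 .
\end{equation}
Complete $\nu_+$ and $\nu_-$ to probability measures $\mu_+$ and $\mu_-$ on $[0,1/2]$ by adding mass at $0$.

Let $n=2m$, let $\varepsilon_1,\dots,\varepsilon_m$ be independent fair signs, and put $Y=m^{-1/2}\sum_{i\le m}\varepsilon_i$. Given these signs, draw $\sigma$ from $\mu_+$ if $|Y|\le1$ and from $\mu_-$ otherwise. Put $\sigma_m=\max(\sigma,1/m)$. Take further independent fair signs $\varepsilon_{m+1},\dots,\varepsilon_n$, and set
\[
X_i=\varepsilon_i\quad(i\le m),\qquad X_i=\varepsilon_i/\sigma_m\quad(i>m).
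\]
Let $\F_i$ be generated by $\varepsilon_1,\dots,\varepsilon_i$, together with $\sigma$ when $i\ge m$. Then the $X_i$ are bounded martingale differences, and $\gamma\le m^{-1/2}$.

For $H\in\mathcal H$ we have
\[
\frac{S_n^H}{\sqrt V}=\frac{\sigma_mY^H+Y'}{\sqrt{1+\sigma_m^2}},\qquad
Y^H=\frac1{\sqrt m}\sum_{i\le m}H_i\varepsilon_i,\quad Y'=\frac1{\sqrt m}\sum_{i>m}H_i\varepsilon_i .
\]
Both $Y^H$ and $Y'$ have the law of $Y$, and $Y'$ is independent of $\F_m$. By (\ref{BE}) and the symmetry of $Y^H$,
\[
\E\sgn S_n^H=\E\Big[\one\{|Y|\le1\}\int\big(2\Phi(sY^H)-1\big)\nu(ds)\Big]+O(m^{-1/2}).
\]
The function $2\Phi(y)-1$ differs from an odd polynomial of degree $2d-1$ by at most $|y|^{2d+1}/(2^dd!)$. Moreover,
\[
\E|Y|^{2d+1}\le(2d+1)!!\le(2d+1)2^dd!.
\]
Using (\ref{mom}) and $s\le1/2$, we obtain
\begin{equation}\label{exd}
\beta+\gamma\le Cd\,4^{-d}+Cm^{-1/2}.
\end{equation}

Now take $H\equiv1$ and let $m\to\infty$. Since $\E\Phi(\sqrt{1+s^2}-sZ)=\Phi(1)$ for every $s$,
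\[
\Pp(W_n\le1)-\Phi(1)\to\int\big(G(s)-G(0)\big)\nu(ds),
\]
where $G(s)=\E[\Phi(\sqrt{1+s^2}-sZ);|Z|\le1]$. The function $G$ is smooth and even, and
\[
G''(0)=\Phi'(1)\,\E[1-Z^2;|Z|\le1]>0 .
\]
Put $g(t)=G(\frac12\sin t)-G(0)$. Then $g(0)=g'(\pi/2)=0$ and $g''(0)>0$. For odd $j$, integration by parts gives
\[
\int_0^{\pi/2}g(t)\sin(jt)\,dt=-g''(0)j^{-3}+O(j^{-4}).
\]
The weights $1-|l|/d$ are positive and sum to $d$. Hence the limit above, which equals $\int_0^{\pi/2}g\omega$, is at most $-cd^{-2}$ for all large $d$.

Given $\delta\in(0,1)$, take $d=\lceil C\log(2/\delta)\rceil$ with $C$ large, and then take $m$ large. By (\ref{exd}), $\beta+\gamma\le\delta$, and the theorem follows. \qed

\subsection{Proof of Theorem \ref{th3}}

For a predictable $h$ with $|h_i|\le1$, write $S^h=\sum_ih_iX_i$. Then $\E(S^h)^2\le1$ and
\begin{equation}\label{dual}
\Lambda_n(g)=\sup_h\E[g(V)S^h]\le\|g(V)\|_2 .
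\end{equation}
By (\ref{std}), $V$ is tight, $\gamma_n\to0$ and $\E\max_i|X_i|\to0$. The implication (ii)$\Rightarrow$(i) is trivial.

\emph{(i)$\Rightarrow$(iii).} Fix $\epsilon>0$, $b>0$ and an integer $k\ge0$. Put
\[
S^{h,\epsilon}=\sum_ih_i\one\{V_{i-1}>\epsilon\}X_i,\qquad
h_i'=h_i\Big(\frac\epsilon{V_{i-1}}\Big)^k\one\{V_{i-1}>\epsilon\}.
\]
Let $\sigma$ be the first $i$ with $|\sum_{l\le i}h_l'X_l|>b$, and $\sigma=\infty$ if there is none. By Doob's inequality, $\Pp(\sigma\le n)\le b^{-2}$.

The stopped sum $\sum_{l\le i\wedge\sigma}h'_lX_l$ vanishes unless $V_i>\epsilon$, and it is bounded by $b+\sqrt{V_i}$. So Lemma \ref{le1} applies to $h_i'\one\{i\le\sigma\}/(1+b/\sqrt\epsilon)$. Removing the stopping by the Cauchy--Schwarz inequality, we get
\[
\big|\E[V^{-k-1/2}S^{h,\epsilon}]\big|\le C(k+1)^2\epsilon^{-k}\Big(1+\frac b{\sqrt\epsilon}\Big)\delta_n^{1/7}+\frac{\epsilon^{-k-1/2}}b .
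\]
Let $n\to\infty$ and then $b\to\infty$. The left side tends to zero uniformly in $h$.

Let $g$ be continuous and vanish at infinity. By the Weierstrass theorem, $g$ is a uniform limit on $[\epsilon,\infty)$ of odd polynomials in $v^{-1/2}$. Since $S^{h,\epsilon}=0$ when $V\le\epsilon$, it follows that $\sup_h|\E[g(V)S^{h,\epsilon}]|\to0$. By Davis' inequality,
\[
\E|S^h-S^{h,\epsilon}|\le C\big(\sqrt\epsilon+\E\max_i|X_i|\big).
\]
Letting $\epsilon\to0$, we get $\Lambda_n(g)\to0$. This extends to all bounded continuous $g$ by (\ref{dual}) and the tightness of $V$.

\emph{(iii)$\Rightarrow$(ii).} We use the product of McLeish \cite{Mc}. Let $H=H^{(n)}\in\mathcal H$ be arbitrary. Fix $t\in\mathbb R$ and a continuous $g$ supported in $[0,L]$. Put $\Pi_k=\prod_{l\le k}(1+\mathrm{i}tH_lX_l)$. On $\{V\le L\}$,
\[
\Pi_n-1=\mathrm{i}t\sum_k\Pi_{k-1}\one\{V_{k-1}\le L\}H_kX_k .
\]
The coefficients of $X_k$ in this sum are predictable and bounded by $e^{t^2L/2}$. By (iii) and (\ref{dual}), $\E[g(V)e^{-t^2V/2}(\Pi_n-1)]\to0$.

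On $\{V\le L\}$, the difference $\Pi_ne^{-t^2V/2}-e^{\mathrm{i}tS_n^H}$ is bounded and tends to zero in probability, because $\max_i|X_i|$ does. Hence
\[
\E\big[g(V)\big(e^{\mathrm{i}tS_n^H}-e^{-t^2V/2}\big)\big]\to0 .
\]
So every limit law of the tight sequence $(S_n^H,V)$ is that of some $(Z\sqrt Y,Y)$ with $Y$ independent of $Z$. By (\ref{std}), $Y>0$ a.s. Thus $S_n^H/\sqrt V$ converges in law to $Z$. Since the sequence $H^{(n)}$ was arbitrary, this proves (ii) and the last assertion of the theorem.

\emph{(iii)$\Rightarrow$(iv).} Fix an integer $q\ge1$. Let $g_0,\dots,g_{q^2}$ be the piecewise linear partition of unity on $[0,\infty)$ with nodes $l/q$, where $g_{q^2}=1$ on $[q,\infty)$. Given $\F_n$, let $U=l/q$ with probability $g_l(V)$. Then $\Pp(|U-V|>1/q)\le\Pp(V>q)\le1/q$, and
\[
\sum_i\E\big|\E[X_i|\F_{i-1}\vee\sigma(U)]\big|=\sum_l\Lambda_n(g_l)\to0 .
\]
It remains to let $q=q_n$ tend to infinity slowly enough.

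\emph{(iv)$\Rightarrow$(iii).} By (\ref{dual}),
\[
\Lambda_n(g)\le\|g(V)-g(U_n)\|_2+\|g\|_\infty\sum_i\E\big|\E[X_i|\F_{i-1}\vee\sigma(U_n)]\big| .
\]
Both terms tend to zero. \qed

\subsection{Proof of Corollary \ref{co2}}

Since $[S]_n-J_n\to0$ in probability, the argument for (\ref{dual}) shows that condition (iii) is equivalent to
\begin{equation}\label{reg}
\sum_i\E\big|\E[X_i\,g(J_n)\,|\,\F_{i-1}]\big|\to0\quad\text{for all Lipschitz $g$ on $[\kappa^2,1]$}.
\end{equation}
The variable $\varepsilon_i$ is independent of $(J_n^{(i)},\F_{i-1})$. Hence $\E[X_i\,g(J_n^{(i)})|\F_{i-1}]=0$, and (a) follows by subtracting this term in (\ref{reg}).

For (b), the noise takes two values, so $\E[J_n|\F_i]-\E[J_n|\F_{i-1}]=c_i\varepsilon_i$ with $c_i$ predictable. The left side equals $\E[J_n-J_n^{(i)}|\F_i]$, which gives $|c_i|\le K/\sqrt n$. Also $\E[X_iJ_n|\F_{i-1}]=\xi_ic_i/\sqrt n$. Therefore
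\[
\mathrm{Var}\,J_n=\sum_i\E c_i^2\le\frac K\kappa\sum_i\E\big|\E[X_iJ_n|\F_{i-1}]\big| .
\]
If $\Delta_n\to0$, the right side tends to zero by (\ref{reg}). Conversely, if $\mathrm{Var}\,J_n\to0$, then (iv) holds with the constants $U_n=\E J_n$. \qed

\begin{thebibliography}{99}

\bibitem{AS} M. Abramowitz, I. A. Stegun, Handbook of Mathematical Functions, National Bureau of Standards, Washington, 1964.

\bibitem{BS} M. Beiglb\"ock, P. Siorpaes, Pathwise versions of the Burkholder--Davis--Gundy inequality, Bernoulli 21 (2015) 360--373.

\bibitem{BG} V. Bentkus, F. G\"otze, The Berry--Esseen bound for Student's statistic, Ann. Probab. 24 (1996) 491--503.

\bibitem{BK} A. Bibaut, N. Kallus, Demystifying inference after adaptive experiments, arXiv:2405.01281.

\bibitem{Bo} E. Bolthausen, Exact convergence rates in some martingale central limit theorems, Ann. Probab. 10 (1982) 672--688.

\bibitem{Eg} V. A. Egorov, On the asymptotic behavior of self-normalized sums of random variables, Theory Probab. Appl. 41 (1997) 542--548.

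\bibitem{FS} X. Fan, Q.-M. Shao, Berry--Esseen bounds for self-normalized martingales, Commun. Math. Stat. 6 (2018) 13--27; arXiv:1712.03667.

\bibitem{FS2} X. Fan, Q.-M. Shao, Self-normalized Cram\'er type moderate deviations for martingales and applications, arXiv:2309.05266.

\bibitem{Fo} H. F\"ollmer, Calcul d'It\^o sans probabilit\'es, S\'eminaire de Probabilit\'es XV, Lecture Notes in Math. 850, Springer, 1981, 143--150.

\bibitem{GGM} E. Gin\'e, F. G\"otze, D. M. Mason, When is the Student $t$-statistic asymptotically standard normal?, Ann. Probab. 25 (1997) 1514--1531.

\bibitem{Ha} E. Haeusler, On the rate of convergence in the central limit theorem for martingales with discrete and continuous time, Ann. Probab. 16 (1988) 275--299.

\bibitem{HH} P. Hall, C. C. Heyde, Martingale Limit Theory and Its Application, Academic Press, New York, 1980.

\bibitem{HB} C. C. Heyde, B. M. Brown, On the departure from normality of a certain class of martingales, Ann. Math. Statist. 41 (1970) 2161--2165.

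\bibitem{Ja} J. Jacod, On continuous conditional Gaussian martingales and stable convergence in law, S\'eminaire de Probabilit\'es XXXI, Lecture Notes in Math. 1655, Springer, 1997, 232--246.

\bibitem{LW} T. L. Lai, C. Z. Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, Ann. Statist. 10 (1982) 154--166.

\bibitem{LNS} O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, Probab. Theory Related Fields 113 (1999) 221--253.

\bibitem{LLS} X. Li, S.-H. Liu, Q.-M. Shao, H. Shi, J.-Y. Xu, Necessary and sufficient conditions for the self-normalized central limit theorem for independent triangular arrays, arXiv:2611.08137.

\bibitem{Mc} D. L. McLeish, Dependent central limit theorems and invariance principles, Ann. Probab. 2 (1974) 620--628.

\bibitem{Oc} D. L. Ocone, A symmetry characterization of conditionally independent increment martingales, Barcelona Seminar on Stochastic Analysis, Progr. Probab. 32, Birkh\"auser, 1993, 147--167.

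\bibitem{WK} S. Wu, L. Kong, Nonuniform Berry--Esseen bound for self-normalized martingales, arXiv:2104.14063.

\end{thebibliography}

\end{document}
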